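# A First-Moment Proof of Wang's Theorem on Fractal Dimension and Wavelet Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the fractal dimension of a function is given by the growth rate of the level sums of its absolute wavelet coefficients, and that these coefficients are observed with Gaussian noise. Wang (1997) proved that the thresholded coefficients recover the dimension at levels that increase slowly enough with the sample size. This paper derives the theorem, for the same functions, levels and threshold rules, from a single first-moment bound. A separate argument covers coefficients computed from point samples when the function is also continuous and has dimension less than two. Examples show that, for point samples, neither of these two conditions can be dropped.

**Keywords:** BOX DIMENSION; FIRST MOMENT; THRESHOLDING; WAVELETS.

**Running Title:** A First-Moment Proof.

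## 1 Introduction

The roughness of a curve is commonly summarized by the box dimension of its graph (Mandelbrot 1983; Tricot 1995). Noise makes a curve look rougher than it is, and smoothing has the opposite effect. It is therefore natural to ask how much of the original roughness survives a given method of noise removal.

For wavelet shrinkage (Donoho and Johnstone 1994), Donoho (1995) showed that the soft-threshold estimate is, with high probability, at least as smooth as the target in a wide family of norms. Wang (1997, Theorem 1) obtained a two-sided statement. If the dimension is given by a standard formula in the true wavelet coefficients, then the same formula is consistent when applied to thresholded noisy coefficients at suitable levels. Related later work uses wavelet coefficients to estimate the Hurst parameter from noisy data (Gloter and Hoffmann 2007), to reconstruct multifractal functions (Gloter and Hoffmann 2010) and to estimate the smoothness of a density (Dziedziul and Ćmiel 2014).

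Wang's is the only proof of his theorem known to us. It brackets the thresholded sum between two expressions in the unthresholded coefficients. It then controls the noise by independence and Chebyshev's inequality, expands the logarithm of each bracket with a stochastic remainder, and shows that the two expansions have the same limit.

The proof below bounds the *expected relative error* of the thresholded sum directly. This removes the brackets, the use of independence and variances, and both expansions. Two ingredients are not new. The fact that thresholding moves a number by at most the threshold is standard and underlies Wang's inequality (12). The comparison of the threshold with the size of the signal corresponds to his equation (15). Our point is that these two facts and linearity of expectation suffice.

Sections 2 and 3 fix the notation for dimension and wavelets. Section 4 proves the theorem and then treats point samples. Section 5 gives two counterexamples, and Section 6 records some consequences of the proof.

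## 2 Fractal Dimension

Let $f$ be a bounded measurable function on $[0,1]$, and let $N_\epsilon$ be the least number of disks of radius $\epsilon$ needed to cover its graph. We assume that the fractal (box) dimension

$$\Delta=\Delta(f)=\lim_{\epsilon\to0}\frac{\log N_\epsilon}{|\log\epsilon|} \tag{1}$$

exists. It satisfies $1\le\Delta\le2$, and Theorem 1 uses nothing else from this section.

For point samples we also need the oscillation $\operatorname{osc}_\epsilon(x)$ of $f$ over $[x-\epsilon,x+\epsilon]\cap[0,1]$, and the variation $V(f;\epsilon)=\int_0^1\operatorname{osc}_\epsilon(x)\,dx$. For continuous nonconstant $f$, (1) is equivalent to

$$V(f;\epsilon)=\epsilon^{\,2-\Delta+o(1)}\qquad\text{as }\epsilon\to0 \tag{2}$$

(Tricot 1995, chapter 12).

## 3 Wavelets

Let $\psi_{j,k}$, $j\ge j_*$, $0\le k<2^j$, be orthonormal Daubechies wavelets adapted to $[0,1]$, where $j_*\ge1$ is a fixed initial level (Daubechies 1992; Cohen, Daubechies and Vial 1993). Write

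$$\theta_{j,k}=\int_0^1 f\psi_{j,k},\qquad S_j=S_j(f)=\sum_k|\theta_{j,k}|.$$

Wang's hypothesis on $f$, his condition (8), is

$$\frac32+\frac{\log_2S_j}{j}\to\Delta\qquad\text{as }j\to\infty. \tag{3}$$

The following standard properties of the basis are used only in Proposition 1 and Section 5. The constant $K$ depends only on the basis.

(a) Each $\psi_{j,k}$ has integral zero and is supported in an interval of length at most $K2^{-j}$. Moreover $\sum_k|\psi_{j,k}(x)|\le K2^{j/2}$.

(b) For $n=2^{J+1}$, the wavelets with $j\le J$ lie in the span of orthonormal scaling functions $\phi_1,\dots,\phi_n$. Each $\phi_i$ is supported within distance $K/n$ of $i/n$ and has $\|\phi_i\|_1\le Kn^{-1/2}$. Except for at most $K$ boundary indices, $\int\phi_i=n^{-1/2}$. The pyramid algorithm is the orthogonal transformation that takes $(u_i)$ to the coefficients of $\sum_iu_i\phi_i$ in the wavelet basis.

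## 4 Fractal Dimension after Shrinkage

Consider observations

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n=2^{J+1}, \tag{4}$$

with independent $N(0,\sigma^2)$ errors. Following Donoho (1995), Wang (1997, equation (11)) takes their empirical wavelet coefficients to have the form

$$y_{j,k}=\theta_{j,k}+n^{-1/2}\varepsilon_{j,k},\qquad \varepsilon_{j,k}\sim N(0,\sigma^2),\quad j\le J. \tag{5}$$

We work in the same setting, and return after the theorem to the discretization error that (5) leaves out.

Let $\delta_t$ be the soft rule $\operatorname{sign}(y)(|y|-t)_+$ or the hard rule $y1_{\{|y|\ge t\}}$, and put

$$t_n=\sigma\sqrt{2\log (n)/n},\qquad \hat S_j=\sum_k|\delta_{t_n}(y_{j,k})|.$$

Fix any $\eta>0$, and take integers $j_n$ with

$$j_n\to\infty,\qquad j_n\le\frac{\log_2n}{5-2\Delta+\eta}. \tag{6}$$

Since $\Delta\le2$, we have $2^{j_n}\le n^{1/(1+\eta)}$, and in particular $j_n\le J$. We set $\log_20=-\infty$.

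**Theorem 1** (Wang 1997). *Under (3), (5) and (6), for either threshold rule,*

$$\frac32+\frac{\log_2\hat S_{j_n}}{j_n}\to\Delta\quad\text{in probability as } n\to\infty. \tag{7}$$

**Proof.** Write $j=j_n$. Both rules satisfy $|\delta_t(y)-y|\le t$, so (5) and the triangle inequality give

$$|\hat S_j-S_j|\le\sum_k\left(t_n+n^{-1/2}|\varepsilon_{j,k}|\right). \tag{8}$$

By (3) and then (6), for all large $n$,

$$2^j/S_j\le2^{j(5/2-\Delta+\eta/4)}\le n^{1/2-c},\qquad c=\frac{\eta}{4(5-2\Delta+\eta)}>0. \tag{9}$$

The sum in (8) has $2^j$ terms and $E|\varepsilon_{j,k}|\le\sigma$. Hence

$$E\left|\hat S_j/S_j-1\right|\le\sigma n^{-c}\left(\sqrt{2\log n}+1\right)\to0. \tag{10}$$

Thus $\hat S_j/S_j\to1$ in probability, so $\log_2\hat S_j-\log_2S_j\to0$ in probability, and (7) follows from (3). □

This completes the proof of Wang's theorem. We now turn to a question that the original proof does not address. If the pyramid algorithm is applied directly to $(n^{-1/2}y_i)$, orthogonality gives

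$$y_{j,k}=\theta_{j,k}+b_{j,k}+n^{-1/2}\varepsilon_{j,k},\qquad\varepsilon_{j,k}\sim N(0,\sigma^2),$$

where $b_{j,k}$ is a deterministic discretization error. This adds one term to (8), and that term can be bounded in terms of the dimension itself.

**Proposition 1.** *Let $f$ be continuous and satisfy (3) with $\Delta<2$. Let $y_{j,k}$ be computed from the samples (4) as just described. Then (7) holds under (6), for either threshold rule.*

**Proof.** Let $C$ denote constants depending only on the basis, and put $d_i=n^{-1/2}f(i/n)-\int f\phi_i$. By (b), $b_{j,k}=\sum_id_i\int\phi_i\psi_{j,k}$, so (a) gives

$$\sum_k|b_{j,k}|\le K^22^{j/2}n^{-1/2}\sum_i|d_i|.$$

For a boundary index, $|d_i|\le Cn^{-1/2}\|f\|_\infty$. For any other index, $d_i=\int\{f(i/n)-f\}\phi_i$, and so

$$|d_i|\le Kn^{-1/2}\operatorname{osc}_{(K+1)/n}(x)\qquad\text{for all }x\in[(i-1)/n,\,i/n].$$

Averaging over these intervals and summing, we obtain

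$$\sum_k|b_{j,k}|\le C2^{j/2}\left\{V\big(f;(K+1)/n\big)+\|f\|_\infty/n\right\}. \tag{11}$$

Condition (3) excludes constant $f$. By (2) and $\Delta\ge1$, the expression in braces is therefore $n^{\Delta-2+o(1)}$. At $j=j_n$, (3) now gives

$$\sum_k|b_{j,k}|\Big/S_j\le(2^j/n)^{2-\Delta}\,n^{o(1)}.$$

This tends to zero, because $\Delta<2$ and $2^j/n\le n^{-\eta/(1+\eta)}$. It is the only extra term in (10), so (7) follows as before. □

## 5 Examples

The two examples concern coefficients computed from point samples. They show that (3) and (6) alone do not imply (7) in that setting. Some convention such as (5) is therefore a necessary part of Wang's theorem.

**Example 1 (a discontinuous function).** Let $g$ be any continuous function satisfying (3). Let $f$ equal zero at the dyadic rationals and equal $g$ elsewhere. The two functions have the same wavelet coefficients. They also have the same dimension, since the closure of the graph of $f$ is the union of the graph of $g$ and a line segment. Thus $f$ satisfies (3).

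The samples of $f$, however, are pure noise. The Gaussian tail bound gives $P(|y_{j,k}|\ge t_n)\le1/n$. Hence $P(\hat S_{j_n}\ne0)\le2^{j_n}/n\to0$, and (7) fails.

**Example 2 (a continuous function of dimension two).** Suppose that the wavelets are continuous. We add narrow spikes to a rough function so that it looks piecewise linear on infinitely many sampling grids. For continuous $h$, property (a) gives

$$S_j(h)\le K2^{j/2}\min\left\{\|h\|_1,\ V(h;K2^{-j})\right\}. \tag{12}$$

For the second bound, subtract from $h$ one of its values on the support of $\psi_{j,k}$ before integrating. If $h$ is piecewise linear, then $V(h;\epsilon)\le2\epsilon\|h'\|_1$ by Fubini's theorem, and consequently $S_j(h)\to0$.

Start with the uniformly convergent series

$$f_0=\sum_{j\ge j_*}j^{-2}2^{-j/2}\sum_k\psi_{j,k},$$

whose level sums are $w_j=j^{-2}2^{j/2}$. Put $n_0=1$ and $\ell_0=j_*$, and let $G_n$ be the grid $\{i/n:0\le i\le n\}$. For $m=1,2,\dots$ proceed as follows.

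1. Choose a continuous piecewise linear $L_m$ that agrees with $f_{m-1}$ on $G_{n_{m-1}}$ and has $\|L_m-f_{m-1}\|_\infty\le2^{-m}$. Choose $\ell_m>\ell_{m-1}$ with $S_{\ell_m}(L_m)<1$.

2. Choose a power of two $n_m>n_{m-1}$ with $\ell_m\le\log_2(n_m)/(2+\eta)$. By (11), we can take it so large that the level $\ell_m$ coefficients computed from $n_m$ noiseless samples of $L_m$ have absolute sum less than one.

3. Put $f_m=f_{m-1}+h_m$, where $h_m$ is a sum of disjoint triangular spikes centered on $G_{n_m}$, with heights chosen so that $f_m=L_m$ on that grid. As the spikes narrow, $\|h_m\|_1\to0$ while $\|h_m'\|_1$ stays fixed. By (12), we can therefore arrange that $S_j(h_m)\le2^{-m-1}w_j$ for every $j$.

Since $\|h_m\|_\infty\le2^{-m}$, the functions $f_m$ converge uniformly to a continuous $f$, and $w_j/2\le S_j(f)\le3w_j/2$. By (12), $V(f;K2^{-j})\ge j^{-2}/(2K)$. As $V(f;\epsilon)$ is bounded and monotone in $\epsilon$, (2) gives $\Delta(f)=2$. Thus $f$ satisfies (3).

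The levels $j_n=\ell_m$ for $n_m\le n<n_{m+1}$ satisfy (6). Each $h_r$ with $r>m$ vanishes on $G_{n_m}$, so $f=L_m$ on that grid. Since $|\delta_t(y)|\le|y|$, at $n=n_m$ we have

$$E\hat S_{j_n}\le1+\sigma2^{\ell_m}n_m^{-1/2}\le1+\sigma.$$

But (7) with $\Delta=2$ would force $\hat S_{j_n}\to\infty$ in probability. Hence (7) fails.

## 6 Discussion

The proof of Theorem 1 yields several further conclusions under (3), (5) and (6).

The right side of (10) is summable over $n=2^{J+1}$. However the experiments for different $n$ are placed on one probability space, the sum of $|\hat S_{j_n}/S_{j_n}-1|$ over large $n$ has finite expectation. The convergence in (7) therefore holds almost surely.

Wang (1997, section 6) asked for the rate of convergence. By (10),

$$\frac32+\frac{\log_2\hat S_{j_n}}{j_n}-\Delta=\left(\frac32+\frac{\log_2S_{j_n}}{j_n}-\Delta\right)+O_p\!\left(\frac{n^{-c}\sqrt{\log n}}{j_n}\right).$$

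The error is thus the deterministic error in (3), up to a term that is polynomially small in $n$.

Normality was used only to bound $E|\varepsilon_{j,k}|$. The theorem remains true for arbitrarily dependent errors in (5) whose first absolute moments are uniformly bounded. It also holds for every shrinkage rule with $|\delta_t(y)-y|\le t$.

Finally, (8) holds for every outcome, so the threshold may depend on the data. By (9), its contribution to the relative error is at most $n^{1/2-c}t_n$. Hence (7) holds whenever $t_n=O_p(\sqrt{\log (n)/n})$. This includes the usual estimate of $\sigma$ by a constant multiple of the median absolute deviation of the numbers $n^{1/2}y_{J,k}$. Indeed, the median absolute deviation of a list is at most four times its mean absolute value. By the Cauchy–Schwarz and Bessel inequalities, that mean has expectation at most $\sqrt2\,\|f\|_2+\sigma$, so the estimate of $\sigma$ is $O_p(1)$.
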